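# A Short Convergence Proof for Decreasing Entropic Regularization in Semi-Discrete Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** DRAG is an averaged, projected stochastic gradient method for semi-discrete Optimal Transport (OT), with step size of order $t^{-b}$ and entropic regularization $t^{-a}$. Genans, Godichon-Baggioni, Vialard and Wintenberger introduced it and showed that it estimates the unregularized potential at mean-square rates up to $\mathcal O(1/t)$. We give a short proof of their theorem from first principles. The Gumbel-max identity turns one first-order expansion of the unregularized gradient into an expansion of every regularized gradient. One regret inequality then controls the averaged iterate. For an $\alpha$-Hölder source density, we obtain the rate $t^{-\min\{1,\,2a(1+\alpha),\,b(1+\alpha)\}}$ for all $a>0$ and $b\in(0,1)$. This contains the original rate and makes $\mathcal O(1/t)$ attainable for every $\alpha\in(0,1]$.

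## 1 Introduction

Transporting a density onto $M$ points amounts to minimizing a convex function of $M$ variables, the semi-dual. This function is an expectation under the source measure, so Stochastic Gradient Descent (SGD) can minimize it from samples [10]. Entropic regularization smooths the semi-dual but moves its minimizer. The DRAG algorithm of Genans, Godichon-Baggioni, Vialard and Wintenberger [1] removes this bias by letting the regularization $\varepsilon_t$ vanish along the iterations. Their main result, [1, Theorem 2], is a mean-square rate for the averaged iterate. This paper gives a simpler proof of it.

**Related works.** The proof in [1], which is the only one we know of, follows the moving minimizer of the regularized problem. It uses Delalande's theorems on the stability of this minimizer and on the curvature there [3], and a self-concordance argument that extends the curvature to a ball of radius of order $\varepsilon_t$. A bootstrap on moments of all orders keeps the iterates in that ball. Second and fourth moment bounds for the last iterate follow. The averaging step then requires the $C^{2,\alpha}$ regularity theorem of Kitagawa, Mérigot and Thibert [4] and a separate geometric estimate of the gradient bias. The same authors treat unregularized SGD in [2], again building on [4]. The entropic bias itself is studied in [5, 3, 7].

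Our tools have the following origins.

- The Gumbel representation of the softmax is classical in discrete choice theory [8]. Taşkesen, Shafieezadeh-Abadeh and Kuhn [9] developed the link between that theory and regularized semi-discrete OT.
- Lemma 2 is essentially known, and we include a short proof. Its matrix is the Hessian of [4]. Sadhu, Goldfeld and Kato compare overlaps of cells with prisms in [6], and prove closely related slab and section estimates in [7].
- The regret inequality is Zinkevich's [12]. A comparator pointing against the sum of the gradients appears in Cutkosky, Mehta and Orabona [14]. Bounding a martingale's variance by the quantity being estimated is the device of Kakade and Tewari [13].
- The distance bound in Lemma 3 is Robinson's argument [15], and the final linearization is that of Polyak and Juditsky [11].

**Contributions.** We combine these tools so that the regularized minimizers never enter the proof. There are two steps.

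1. The regularized gradient is an average of unregularized gradients at randomly shifted points, and the mean shift lies in the kernel of the Hessian. This gives at once the bias, the linearization and a restricted strong convexity inequality on the whole projection set (Proposition 1). No localization of the iterates is needed.
2. The regret inequality, applied once with a comparator slightly away from the optimum, bounds both the sum of the squared errors and the sum of the stochastic gradients. No moment bound for the last iterate is needed, and no projection residual appears.

No result of [1–7] is used in the proofs. The argument also reaches the endpoint exponent excluded in [1] and removes the constraints linking $a$ and $b$. Two hypotheses of [1] need correcting for the theorem to hold; Sections 3.1 and 3.2 give the corrections and the examples that force them.

**Notations.** The Euclidean norm is $\|\cdot\|$, and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$ for a random vector $Y$. We set $\mathbf 1=(1,\dots,1)\in\mathbb R^M$ and let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. The symbols $C$, $\lesssim$ and $\mathcal O$ involve constants that depend only on the two measures and on the parameters of the algorithm.

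## 2 Background on Semi-Discrete (Entropic) Optimal Transport

Let $\mu$ be an absolutely continuous probability measure on the closed ball $B(0,R)\subset\mathbb R^d$. Let $\nu=\frac1M\sum_j\delta_{y_j}$, where $y_1,\dots,y_M\in B(0,R)$ are distinct and $M\ge2$. For $g\in\mathbb R^M$, define the scores and the Laguerre cells by
$$
\phi_j(x,g)=g_j-\tfrac12\|x-y_j\|^2,\qquad \mathbb L_j(g)=\{x\in\mathbb R^d:\ \phi_j(x,g)\ge\phi_k(x,g)\text{ for all }k\}.
$$
The difference $\phi_i-\phi_j$ is affine in $x$ with gradient $y_i-y_j$, so the cells partition $\mathbb R^d$ up to null sets. The semi-dual objectives are
$$
H_0(g)=\int\max_j\phi_j(x,g)\,d\mu(x)-\frac1M\sum_jg_j,
$$
$$
H_\varepsilon(g)=\int\varepsilon\log\Big(\frac1M\sum_je^{\phi_j(x,g)/\varepsilon}\Big)d\mu(x)-\frac1M\sum_jg_j\qquad(\varepsilon>0).
$$
They are convex and invariant under adding multiples of $\mathbf 1$. Differentiating under the integral gives
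$$
\nabla H_\varepsilon(g)=\int\chi^\varepsilon(x,g)\,d\mu(x)-\frac{\mathbf 1}M,\qquad \chi^\varepsilon_j=\frac{e^{\phi_j/\varepsilon}}{\sum_ke^{\phi_k/\varepsilon}},\qquad \chi_j^0=1_{\mathbb L_j(g)}.
$$

On $\mathbf 1^\perp$ we have $H_0(g)\ge\max_jg_j-2R^2$, so $H_0$ has a minimizer $g^*$. It satisfies $\mu(\mathbb L_j(g^*))=1/M$ for all $j$. The OT cost is $-H_0(g^*)$, and the OT map sends $\mathbb L_j(g^*)$ to $y_j$. As in [1], errors are measured modulo constants, through
$$
e(g):=P(g-g^*).
$$

## 3 Convergence of DRAG

### 3.1 The setting

**Assumption 1.** The density $f$ of $\mu$ vanishes outside a compact convex set $K\subset B(0,R)$ and is $\alpha$-Hölder on $K$, with $\alpha\in(0,1]$. The open set $U=\{x\in\operatorname{int}K:f(x)>0\}$ is connected.

This includes the setting of [1], a positive Hölder density on a convex support, and requires no lower bound on $f$.

The printed assumption of [1] only places the support inside a ball. Its convexity is a hypothesis of [3], from which [1] takes both the assumption and the results on entropic potentials. Some condition of this kind is necessary. If $\mu$ is uniform on $[-2,-1]\cup[1,2]$ and $(y_1,y_2)=(-1,1)$, then every $g$ with $|g_1-g_2|\le2$ is optimal, so $g^*$ is not determined modulo constants.

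### 3.2 The algorithm and its projection set

Fix $\gamma_1>0$, $a>0$, $b\in(0,1)$, a compact convex set $\mathcal C\subset\mathbb R^M$ and a starting point $g_0\in\mathcal C$. Put $\gamma_k=\gamma_1k^{-b}$ and $\varepsilon_k=k^{-a}$ for $k\ge1$, and $\varepsilon_0=1$. Given independent samples $X_k\sim\mu$, DRAG computes the vectors
$$
G_k=\chi^{\varepsilon_{k-1}}(X_k,g_{k-1})-\frac{\mathbf 1}M,\qquad g_k=\operatorname{Proj}_{\mathcal C}(g_{k-1}-\gamma_kG_k),\qquad \bar g_t=\frac1{t+1}\sum_{k=0}^tg_k.
$$
Since $\chi^\varepsilon$ is a probability vector, $G_k\in\mathbf 1^\perp$ and $\|G_k\|\le1$.

We call $\mathcal C$ *admissible* if $g^*$ lies in the interior of $\mathcal C+\mathbb R\mathbf 1$.

**Lemma 1** (Proof in Appendix A.5). *The following two sets are admissible:*
$$
\mathcal C_\infty=[0,2R^2]^M,\qquad \mathcal C_u=\{g:\ g_1=0,\ |g_j|\le2R\|y_1-y_j\|\text{ for all }j\}.
$$

These are the two sets of [1], except that $\mathcal C_u$ is printed there with $R$ in place of $2R$. The smaller set can miss the optimum. For example, let $R=5/4$, let $\mu$ be uniform on $[-1,-\frac12]$, and let $(y_1,y_2)=(\frac12,1)$. Then $g_2^*-g_1^*=\frac34>R|y_1-y_2|$.

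Our theorems apply to the smaller set whenever it is admissible. Admissibility is weaker than the condition used in the proof of [1, Theorem 2], namely that $\mathcal C$ contains a ball around $g^*$.

### 3.3 Key properties of the semi-dual and of the projected step

**Mass exchanged between cells.** Let $\sigma$ be the $(d-1)$-dimensional Hausdorff measure, which is counting measure if $d=1$. Define symmetric weights and their graph Laplacian $A$ by
$$
w_{ij}=\frac1{\|y_i-y_j\|}\int_{\mathbb L_i(g^*)\cap\mathbb L_j(g^*)}f\,d\sigma,\qquad (Ah)_j=\sum_{i\ne j}w_{ij}(h_j-h_i).
$$

**Lemma 2** (Proof in Appendix A.6). *Under Assumption 1, for all $i\neq j$ and $h\in\mathbb R^M$,*
$$
\mu\big(\mathbb L_i(g^*)\cap\mathbb L_j(g^*+h)\big)=w_{ij}(h_j-h_i)_++\mathcal O(\|h\|^{1+\alpha}).\tag{1}
$$
*Moreover, $A$ is positive semidefinite with kernel $\mathbb R\mathbf 1$.*

We write $\lambda>0$ for the smallest eigenvalue of $A$ on $\mathbf 1^\perp$.

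**One expansion for all regularizations.** If $Z$ has independent standard Gumbel coordinates, then $\nabla H_\varepsilon(g)=\mathbb E\nabla H_0(g+\varepsilon Z)$. Since $A\,\mathbb EZ=0$, the regularization has no first-order effect.

**Proposition 1** (Proof in Appendix A.4). *Under Assumption 1, for all $\varepsilon\ge0$ and $g\in\mathbb R^M$,*
$$
\|\nabla H_\varepsilon(g)-Ae(g)\|\lesssim\|e(g)\|^{1+\alpha}+\varepsilon^{1+\alpha}.\tag{2}
$$
*There is also $\rho>0$ such that, for all $\varepsilon\ge0$ and $g\in\mathcal C$,*
$$
\langle\nabla H_\varepsilon(g),e(g)\rangle\ge\rho\|e(g)\|^2-C\varepsilon^{2+2\alpha}.\tag{3}
$$

Here $\mathcal C$ can be any compact convex set. Taking $\varepsilon=0$ in (3) therefore shows that $g^*$ is unique modulo constants.

**Projection modulo constants.** A small error does not make the projection inactive: $\mathcal C_u$ has empty interior, and the line of minimizers meets the boundary of $\mathcal C_\infty$. We therefore work with the squared distance to a slice of $\mathcal C$,
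$$
\Delta_v(g):=\min\{\|g-u\|^2:\ u\in\mathcal C,\ e(u)=v\}.
$$

**Lemma 3** (Proof in Appendix A.7). *Let $\mathcal C$ be admissible. There are $r_0,\kappa>0$ such that, for every $v\in\mathbf 1^\perp$ with $\|v\|\le r_0$ and every $g\in\mathcal C$,*
$$
\|e(g)-v\|^2\le\Delta_v(g)\le\kappa\|e(g)-v\|^2.\tag{4}
$$
*Along every trajectory of DRAG, for all such $v$ and all $k\ge1$,*
$$
\Delta_v(g_k)\le\Delta_v(g_{k-1})-2\gamma_k\langle G_k,e(g_{k-1})-v\rangle+\gamma_k^2.\tag{5}
$$

### 3.4 Convergence rates

**The non-averaged iterates.** The first theorem recovers the rate of [1, Theorem 1]. The main theorem does not depend on it.

**Theorem 1** (Proof in Appendix A.1). *Let Assumption 1 hold, let $\mathcal C$ be admissible, and let $\gamma_1>0$, $a>0$ and $b\in(0,1)$. Then*
$$
\mathbb E\|e(g_t)\|^2\lesssim t^{-b}+t^{-2a(1+\alpha)},\qquad t\ge1.
$$

**The averaged iterates.** The main result is the following.

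**Theorem 2** (Proof in Appendix A.2). *Under the assumptions of Theorem 1, with $s=\min\{1,\ 2a(1+\alpha),\ b(1+\alpha)\}$,*
$$
\mathbb E\|e(\bar g_t)\|^2\lesssim t^{-s},\qquad t\ge1.
$$

**Comparison with the original statement.** Theorem 2 of [1] assumes
$$
b\in(\tfrac12,1),\qquad 2a<b,\qquad a+b<1,\qquad 1+a+a\alpha>2b,
$$
and gives the exponent $\min\{1,2a+2a\alpha'\}$ for every $\alpha'\in(0,\alpha)$. As soon as $2a\le b$, our exponent is $\min\{1,2a+2a\alpha\}$. The original statement follows, together with its endpoint $\alpha'=\alpha$.

The constraints of [1] force $a<1/3$, so they give the rate $1/t$ only for $\alpha>1/2$. Theorem 2 gives it for every $\alpha\in(0,1]$, provided that $\min\{2a,b\}\ge1/(1+\alpha)$.

## 4 Consequences for the Optimal Transport cost and map

The rates of [1, Corollary 1 and Theorem 3] follow from the same estimates, with $s$ as in Theorem 2.

### 4.1 The OT cost

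**Corollary 1** (Proof in Appendix A.3). *Under the assumptions of Theorem 2,*
$$
\mathbb E|H_0(\bar g_t)-H_0(g^*)|\lesssim t^{-s}.
$$

### 4.2 The Brenier map

Let $T_g$ be the map equal to $y_j$ on $\mathbb L_j(g)$. It is defined $\mu$-almost everywhere, and $T_{g^*}$ is the Brenier map.

**Corollary 2** (Proof in Appendix A.3). *Under the assumptions of Theorem 2, for $1\le p<\infty$,*
$$
\mathbb E\|T_{\bar g_t}-T_{g^*}\|_{L^p(\mu)}^p\lesssim(2R)^p\,t^{-s/2}.
$$

## 5 Conclusion

The rates of DRAG follow from a first-order expansion at the single point $g^*$ and the basic inequality of online gradient descent. The proof uses the regularization schedule only through the bound $\varepsilon_k\lesssim k^{-a}$, so it covers every faster schedule as well. We have not tracked the dependence of the constants on $M$ or on the curvature. In particular, the argument does not quantify the early-stage benefit of regularization seen in the experiments of [1].

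## Appendix A. Proofs

The three lemmas are proved directly. Proposition 1 uses only Lemma 2, and each theorem uses only Proposition 1 and Lemma 3.

**Additional notations.** Put $e_k=e(g_k)$ and $c=\min\{b,2a(1+\alpha)\}=\min\{b,s\}\in(0,1)$. The errors $e_k$ are uniformly bounded because $\mathcal C$ is compact. The definitions give
$$
\gamma_k+\varepsilon_{k-1}^{2+2\alpha}\lesssim k^{-c},\qquad s\le(1+\alpha)c\le2c,\qquad s+b-c=\max\{b,s\}\le1.\tag{6}
$$
The vectors $\xi_k=G_k-\nabla H_{\varepsilon_{k-1}}(g_{k-1})$ are martingale differences for the filtration $\mathcal F_k$ generated by $X_1,\dots,X_k$, and $\mathbb E[\|\xi_k\|^2\mid\mathcal F_{k-1}]\le1$.

### A.1 Proof of Theorem 1: the non-averaged iterates

Let $x_k=\mathbb E\Delta_0(g_k)$ and $\eta=\rho/\kappa$. Take expectations in (5) with $v=0$. By (3), (4) and (6),
$$
x_k\le(1-2\eta\gamma_k)x_{k-1}+C\gamma_kk^{-c}.
$$
Set $z_k=k^cx_k$. Since $(k/(k-1))^c=1+o(\gamma_k)$ and $\gamma_k\to0$, for all large $k$ we have
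$$
z_k\le(1-\eta\gamma_k)z_{k-1}+C\gamma_k\le\max\{z_{k-1},C/\eta\}.
$$
So $(z_k)$ is bounded, and $\mathbb E\|e_t\|^2\le x_t\lesssim t^{-c}$. ∎

### A.2 Proof of Theorem 2: the averaged iterates

Let $n=t+1$. All sums run over $1\le k\le n$. Define
$$
S=\sum G_k,\qquad Q=\sum\|e_{k-1}\|^2,\qquad N=\sum\langle\xi_k,e_{k-1}\rangle.
$$

**Step 1: the regret inequality.** Put $\omega_k=(k^b-(k-1)^b)/\gamma_1$. These are the increments of $1/\gamma_k$; they are positive and tend to $0$. Divide (5) by $\gamma_k$, sum by parts, drop the term $-\Delta_v(g_n)/\gamma_n$ and apply (4). This gives
$$
2\sum\langle G_k,e_{k-1}\rangle-2\langle S,v\rangle\le\kappa\sum\omega_k\|e_{k-1}-v\|^2+\sum\gamma_k.\tag{7}
$$
On each trajectory, (7) holds for all $v\in\mathbf 1^\perp$ with $\|v\|\le r_0$, so $v$ may depend on the whole trajectory. Choose
$$
v=-r\,S/\|S\|,\qquad r=r_0\,n^{s/2-c},
$$
with $v=0$ if $S=0$. By (6), $r\le r_0$ and $r^2n^b\le r_0^2n^{1-c}$.

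By (3) and (6), the left side of (7) is at least
$$
2\rho Q+2N+2r\|S\|-Cn^{1-c}.
$$
The right side is at most
$$
2\kappa\sum\omega_k\|e_{k-1}\|^2+\frac{2\kappa r^2n^b}{\gamma_1}+Cn^{1-c}\le\rho Q+Cn^{1-c},
$$
because $2\kappa\omega_k\le\rho$ for all but finitely many $k$ and the errors are bounded. Therefore
$$
\rho Q+2r\|S\|\le2|N|+Cn^{1-c}.\tag{8}
$$

**Step 2: taking $L^2$ norms.** Martingale increments are orthogonal, so $\mathbb EN^2\le\mathbb EQ\le\|Q\|_{L^2}<\infty$. Hence (8) gives
$$
\rho\|Q\|_{L^2}\le2\|Q\|_{L^2}^{1/2}+Cn^{1-c}.
$$
Solving this inequality and using (8) again, we obtain
$$
\|Q\|_{L^2}\lesssim n^{1-c},\qquad\|S\|_{L^2}\lesssim n^{1-c}/r\lesssim n^{1-s/2}.\tag{9}
$$

**Step 3: linearization.** By (2),
$$
Ae_{k-1}=G_k-\xi_k+\mathcal O\big(\|e_{k-1}\|^{1+\alpha}+k^{-s/2}\big).
$$
Average over $k$. Since $e(\bar g_t)=\frac1n\sum e_{k-1}\in\mathbf 1^\perp$ and $x\mapsto x^{(1+\alpha)/2}$ is concave,
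$$
\lambda\|e(\bar g_t)\|\le\frac{\|S\|}n+\frac{\|\sum\xi_k\|}n+C\Big(\frac Qn\Big)^{(1+\alpha)/2}+Cn^{-s/2}.
$$
Take $L^2$ norms. By (9), the bound $\|\sum\xi_k\|_{L^2}\le\sqrt n$ and Jensen's inequality,
$$
\|e(\bar g_t)\|_{L^2}\lesssim n^{-s/2}+n^{-1/2}+n^{-c(1+\alpha)/2}\lesssim n^{-s/2},
$$
where the last step uses $s\le1$ and (6). ∎

### A.3 Proof of Corollaries 1 and 2: cost and map

Let $g\in\mathcal C$, so that $e(g)$ is bounded. Convexity and (2) give
$$
0\le H_0(g)-H_0(g^*)\le\langle\nabla H_0(g),e(g)\rangle\lesssim\|e(g)\|^2.
$$
Since $\mathbb L_j(g)=\mathbb L_j(g^*+e(g))$, estimate (1) gives
$$
\|T_g-T_{g^*}\|^p_{L^p(\mu)}\le(2R)^p\sum_{i\ne j}\mu\big(\mathbb L_i(g^*)\cap\mathbb L_j(g)\big)\lesssim(2R)^p\|e(g)\|.
$$
Take $g=\bar g_t\in\mathcal C$ and apply Theorem 2. ∎

### A.4 Proof of Proposition 1: expansion and restricted strong convexity

**The case $\varepsilon=0$.** The $j$-th coordinate of $\nabla H_0(g^*+h)$ is $\mu(\mathbb L_j(g^*+h))-\mu(\mathbb L_j(g^*))$. This is the mass that cell $j$ gains from the other cells minus the mass it loses to them. Since $x_+-(-x)_+=x$, estimate (1) gives
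$$
\|\nabla H_0(g^*+h)-Ah\|\lesssim\|h\|^{1+\alpha}\qquad\text{for all }h\in\mathbb R^M.\tag{10}
$$

**The case $\varepsilon>0$.** Let $Z_j=-\log W_j$, where $W_1,\dots,W_M$ are independent standard exponential variables. The index that maximizes $\phi_j(x,g)+\varepsilon Z_j$ is the one that minimizes $W_je^{-\phi_j(x,g)/\varepsilon}$. These variables are independent exponentials with rates $e^{\phi_j(x,g)/\varepsilon}$, so the index equals $j$ with probability $\chi_j^\varepsilon(x,g)$. Integrating in $x$ yields
$$
\nabla H_\varepsilon(g)=\mathbb E\,\nabla H_0(g+\varepsilon Z).
$$
Write $e=e(g)$. We have $\mathbb EZ\in\mathbb R\mathbf 1=\ker A$ and $\mathbb E\|Z\|^2<\infty$. By (10),
$$
\|\nabla H_\varepsilon(g)-Ae\|=\big\|\mathbb E\big[\nabla H_0(g^*+e+\varepsilon Z)-A(e+\varepsilon Z)\big]\big\|\lesssim\mathbb E\|e+\varepsilon Z\|^{1+\alpha}\lesssim\|e\|^{1+\alpha}+\varepsilon^{1+\alpha}.
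$$
This proves (2).

**Restricted strong convexity.** Let $g\in\mathcal C$ and $\theta\in(0,1]$. By convexity of $H_\varepsilon$ along the segment from $g^*$ to $g^*+e$, and then by (2),
$$
\langle\nabla H_\varepsilon(g),e\rangle\ge\langle\nabla H_\varepsilon(g^*+\theta e),e\rangle\ge\theta\big(\lambda-C\theta^\alpha\|e\|^\alpha\big)\|e\|^2-C\varepsilon^{1+\alpha}\|e\|.
$$
As $e$ is bounded on $\mathcal C$, we can fix $\theta$, independently of $g$ and $\varepsilon$, so that the bracket is at least $\lambda/2$. Young's inequality on the last term gives (3) with $\rho=\theta\lambda/4$. ∎

### A.5 Proof of Lemma 1: admissible sets

Let $i\ne j$. The cell $\mathbb L_i(g^*)$ has positive mass, so it contains a point $x$ with $\|x\|<R$. Then
$$
g_j^*-g_i^*\le\tfrac12\|x-y_j\|^2-\tfrac12\|x-y_i\|^2=\Big\langle y_i-y_j,\ x-\frac{y_i+y_j}2\Big\rangle.
$$
The middle expression is less than $2R^2$, and the last is less than $2R\|y_i-y_j\|$. These strict bounds on coordinate differences persist for $g$ near $g^*$. For such $g$, we have $g-(\min_jg_j)\mathbf 1\in\mathcal C_\infty$ and $g-g_1\mathbf 1\in\mathcal C_u$. ∎

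### A.6 Proof of Lemma 2: mass exchanged between cells

Write $\phi_j=\phi_j(\cdot,g^*)$ and $\mathbb L_j=\mathbb L_j(g^*)$. Recall that every $\mathbb L_j$ has positive mass.

**Step 1: three scores are rarely close.** For distinct $i,j,k$, let
$$
V_{ijk}(\delta)=\{x:\ |\phi_i(x)-\phi_j(x)|\le\delta,\ |\phi_i(x)-\phi_k(x)|\le\delta\}.
$$
We claim that $\mu(V_{ijk}(\delta))\lesssim\delta^2$ for small $\delta$, and that $V_{ijk}(0)$ is either empty or an affine subspace of codimension two.

If $y_i,y_j,y_k$ are not collinear, the set is the intersection of two slabs with independent normals. The claim follows because $f$ is bounded and has bounded support.

If they are collinear, one lies between the others, say $y_j=\theta y_i+(1-\theta)y_k$ with $0<\theta<1$. Then $\phi_j-\theta\phi_i-(1-\theta)\phi_k$ is constant. If the three scores agreed at some point, this constant would be zero, and $\mathbb L_j$ would lie in the null set $\{\phi_i=\phi_k\}$. So the three scores never agree. The two slabs thus surround distinct parallel hyperplanes and are disjoint for small $\delta$.

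**Step 2: nearby sections of $f$ are close.** Fix $i\ne j$, and set
$$
\Pi=\{\phi_i=\phi_j\},\qquad q=\frac{y_i-y_j}{\|y_i-y_j\|^2}.
$$
Every $x\in\mathbb R^d$ is uniquely $z+\tau q$ with $z\in\Pi$. In these coordinates, $\tau=\phi_i(x)-\phi_j(x)$ and $dx=\|q\|\,d\sigma(z)\,d\tau$. We claim that, for small $\tau\ge0$,
$$
\int_\Pi|f(z+\tau q)-f(z)|\,d\sigma(z)\lesssim\tau^\alpha.\tag{11}
$$

Both sides of $\Pi$ carry mass, so $\Pi$ meets $\operatorname{int}K$. For this step, take a point of that intersection as the origin, and choose $\tau_0>0$ with $\pm\tau_0q\in K$. Let $K_\tau=\{z\in\Pi:z+\tau q\in K\}$. Taking convex combinations with $\tau_0q$ and with $-\tau_0q$, respectively, gives
$$
(1-\tau/\tau_0)K_0\subset K_\tau\subset(1+\tau/\tau_0)K_0\qquad(0\le\tau\le\tau_0).
$$
The set $K_0$ lies between the same two dilates, so $\sigma(K_\tau\triangle K_0)\lesssim\tau$. The integrand in (11) is $\mathcal O(\tau^\alpha)$ on $K_\tau\cap K_0$, bounded on $K_\tau\triangle K_0$, and zero elsewhere. This proves (11).

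**Step 3: the overlap is almost a prism.** Estimate (1) is trivial when $\|h\|$ is bounded away from zero, so let $h$ be small. Compare
$$
E=\mathbb L_i\cap\mathbb L_j(g^*+h)\qquad\text{and}\qquad E'=\{z+\tau q:\ z\in\mathbb L_i\cap\mathbb L_j,\ 0\le\tau\le h_j-h_i\}.
$$
Both sets lie in the slab $0\le\tau\le h_j-h_i$. For a point $x=z+\tau q$ of this slab:

- $x\in E$ if and only if $\phi_i(x)-\phi_k(x)\ge0$ and $\phi_j(x)+h_j-\phi_k(x)-h_k\ge0$ for all $k\notin\{i,j\}$;
- $x\in E'$ if and only if $\phi_i(z)-\phi_k(z)\ge0$ for all $k\notin\{i,j\}$.

Each of these three expressions equals $\phi_i(x)-\phi_k(x)+\mathcal O(\|h\|)$. If $x\in E\triangle E'$, then for some $k$ one of them is negative and another is nonnegative, so $x\in V_{ijk}(C\|h\|)$. By Step 1, $\mu(E\triangle E')\lesssim\|h\|^2$. By (11),
$$
\mu(E')=\|q\|\int_0^{(h_j-h_i)_+}\!\!\int_{\mathbb L_i\cap\mathbb L_j}f(z+\tau q)\,d\sigma(z)\,d\tau=w_{ij}(h_j-h_i)_++\mathcal O(\|h\|^{1+\alpha}).
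$$
This proves (1).

**Step 4: the kernel.** We have $A\mathbf 1=0$ and $\langle Ah,h\rangle=\sum_{i<j}w_{ij}(h_i-h_j)^2\ge0$. Suppose that $Ah=0$. Then $h_i=h_j$ whenever $w_{ij}>0$.

Let $U'$ be $U$ with all the sets $V_{ijk}(0)$ removed. A connected open subset of $\mathbb R^d$ remains connected after removing finitely many affine subspaces of codimension two, so $U'$ is connected. It has full mass and therefore meets every cell.

At a point of $U'\cap\mathbb L_i\cap\mathbb L_j$ with $i\neq j$, all the other scores are strictly smaller than $\phi_i=\phi_j$. A neighbourhood of this point in the hyperplane $\{\phi_i=\phi_j\}$ thus lies in $U\cap\mathbb L_i\cap\mathbb L_j$. Hence $w_{ij}>0$ and $h_i=h_j$.

The cells are closed, so the function equal to $h_i$ on $U'\cap\mathbb L_i$ is well defined and locally constant on $U'$. It is therefore constant, and $h\in\mathbb R\mathbf 1$. ∎

### A.7 Proof of Lemma 3: the projected step

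By admissibility, there is $r_0>0$ such that $e(\mathcal C)$ contains the closed ball of radius $2r_0$ about the origin of $\mathbf 1^\perp$. In particular, $\Delta_v$ is well defined for $\|v\|\le r_0$. The lower bound in (4) holds because $P$ is a contraction.

For the upper bound, let $\ell=\|v-e(g)\|$, which we may assume positive. Choose $u'\in\mathcal C$ with $e(u')=v+r_0(v-e(g))/\ell$, and set
$$
u=g+\frac{\ell}{\ell+r_0}(u'-g)\in\mathcal C.
$$
Then $e(u)=v$ and $\|u-g\|\le\ell\operatorname{diam}(\mathcal C)/r_0$. So (4) holds with $\kappa=\operatorname{diam}(\mathcal C)^2/r_0^2$.

For (5), let $u$ attain the minimum defining $\Delta_v(g_{k-1})$. The projection onto $\mathcal C$ is nonexpansive and $\|G_k\|\le1$, so
$$
\Delta_v(g_k)\le\|g_k-u\|^2\le\|g_{k-1}-u\|^2-2\gamma_k\langle G_k,g_{k-1}-u\rangle+\gamma_k^2.
$$
Since $G_k\in\mathbf 1^\perp$, the inner product equals $\langle G_k,e(g_{k-1})-v\rangle$. ∎
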